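# A Short Proof of Strong Convergence for the Regularized Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator on a real Hilbert space, and suppose that $T$ has a zero. We give a short proof that Xu's regularized proximal point algorithm converges strongly to the zero nearest the anchor. The anchoring weights $t_k\in(0,1)$ and the proximal parameters $c_k>0$ are assumed to satisfy $\sum t_k=\infty$ and $t_k/c_k^2\to0$, and the errors are assumed summable or $o(t_k)$. These assumptions are weaker than those of Xu's main theorem. The proof rests on a one-step inequality and needs no preliminary bound on the iterates, no asymptotic regularity, no subsequences and no weak compactness.

**Mathematics Subject Classification (2020).** 47H05, 47J25, 65J15

**Key words:** Halpern iteration, maximal monotone operator, proximal point algorithm, resolvent, strong convergence, Tikhonov regularization

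## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T$ is a maximal monotone operator on $H$. Thus

$$\langle x-x',y-y'\rangle\geqslant0\quad\text{whenever } y\in Tx,\ y'\in Tx', \tag{1.1}$$

and no proper extension of $T$ has this property. We assume that $S:=T^{-1}(0)$ is nonempty. We write $P_S$ for the metric projection onto $S$, and $J_c:=(I+cT)^{-1}$ for the resolvent with parameter $c>0$.

Rockafellar [12] showed that the proximal point iterates $x^{k+1}=J_{c_k}(x^k+e^k)$ converge weakly to a point of $S$ if $\inf c_k>0$ and the errors $e^k$ are summable. Güler [7] showed that norm convergence can fail. Extending the prox-Tikhonov method of Lehdili and Moudafi [9], Xu [17] fixed an anchor $u\in H$ and studied the algorithm

$$x^{k+1}=J_{c_k}\big((1-t_k)x^k+t_ku+e^k\big),\quad k\geqslant0, \tag{1.2}$$

where $x^0\in H$, $t_k\in(0,1)$ and $c_k>0$. His main result [17, Theorem 3.3] is that $x^k\to P_Su$ in norm provided that

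$$\begin{gathered}t_k\to0,\qquad \sum t_k=\infty,\qquad \sum|t_{k+1}-t_k|<\infty,\\ 0<\underline c\leqslant c_k\leqslant\overline c,\qquad \sum|c_{k+1}-c_k|<\infty,\qquad \sum\|e^k\|<\infty.\end{gathered} \tag{1.3}$$

Wang and Cui [16] later showed that the upper bound on $c_k$ and both variation conditions can be dropped, and they also allowed $\|e^k\|/t_k\to0$; see also Tian and Song [15]. Aoyama and Toyoda [1] and Sipoş [14] treated the exact algorithm in certain Banach spaces and in CAT(0) spaces, respectively.

The proofs known to us at this level of generality share a plan. With $p=P_Su$ and $e^k=0$, they start from an inequality such as

$$\|x^{k+1}-p\|^2\leqslant(1-t_k)\|x^k-p\|^2+2t_k\langle u-p,x^{k+1}-p\rangle. \tag{1.4}$$

The last term involves the unknown iterate, and the work lies in controlling it. One bounds the iterates, selects indices along which the residual vanishes, typically by Maingé's lemma [10], and passes to the limit along those indices.

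The aim of this note is to remove that work. We show that, for $e^k=0$,

$$\|x^{k+1}-p\|^2\leqslant(1-t_k)\|x^k-p\|^2+2t_k\|u-p\|\,\big\|J_{c_k/\sqrt{t_k}}\,u-p\big\|. \tag{1.5}$$

Here the last term does not involve the iterates at all. Since $J_\lambda u\to p$ as $\lambda\to\infty$, convergence follows at once when $\sum t_k=\infty$ and $t_k/c_k^2\to0$. This gives Theorem 3.3 below, which contains Xu's main theorem and the result of Wang and Cui for (1.2). To our knowledge, (1.5) is new.

Xu's paper has a second convergence result for (1.2), namely [17, Theorem 3.2]. It is false as printed. We prove a corrected version and give a counterexample to the original after the main proof.

## 2. Preliminaries

We use only the following textbook facts about $T$ (see [2]). The graph of $T$ is norm closed, and $S$ is closed and convex. Each $J_c$ is a single-valued nonexpansive map defined on all of $H$. By definition,

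$$z=J_cy\iff y-z\in cTz. \tag{2.1}$$

We also need a standard remark on real sequences (cf. [17, Lemma 2.1]), whose proof we include.

**LEMMA 2.1.** *Let $t_k\in(0,1)$ and $a_k,b_k,\sigma_k\geqslant0$ satisfy*

$$a_{k+1}\leqslant(1-t_k)a_k+t_kb_k+\sigma_k,\quad k\geqslant0.$$

*If $\sum t_k=\infty$, $b_k\to0$ and $\sum\sigma_k<\infty$, then $a_k\to0$.*

*Proof.* For $k\geqslant m$, induction on $k$ gives

$$a_k\leqslant a_m\prod_{j=m}^{k-1}(1-t_j)+\sup_{j\geqslant m}b_j+\sum_{j=m}^{k-1}\sigma_j.$$

The product tends to $0$ as $k\to\infty$ because $\sum t_j=\infty$. Let $k\to\infty$ and then $m\to\infty$. $\square$

## 3. Convergence of the Regularization Method

Fix $u\in H$ and put $v_\lambda:=J_\lambda u$ for $\lambda>0$. The first result is classical (Bruck [3], Moroşanu [11]). We prove it by the monotonicity argument familiar from Halpern [8].

**THEOREM 3.1.** *As $\lambda\to\infty$, $v_\lambda$ converges strongly to $P_Su$.*

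*Proof.* We have $(u-v_\lambda)/\lambda\in Tv_\lambda$. Applying (1.1) at $v_\lambda$ and $v_\mu$ and rearranging, we get

$$\lambda\|v_\lambda-v_\mu\|^2\leqslant(\mu-\lambda)\langle u-v_\lambda,v_\lambda-v_\mu\rangle,\quad\lambda,\mu>0. \tag{3.1}$$

Hence $\langle u-v_\lambda,v_\lambda-w\rangle\geqslant0$ for $w=v_\mu$ with $\mu>\lambda$. By (1.1), the same holds for $w\in S$. For all these $w$, therefore,

$$\|u-v_\lambda\|^2+\|v_\lambda-w\|^2\leqslant\|u-w\|^2. \tag{3.2}$$

So $\|u-v_\lambda\|$ is nondecreasing in $\lambda$ and bounded by $\operatorname{dist}(u,S)$, and hence convergent. Now (3.2) with $w=v_\mu$ shows that $v_\lambda$ is Cauchy as $\lambda\to\infty$. Its limit $q$ lies in $S$, because $(u-v_\lambda)/\lambda\to0$ and the graph of $T$ is closed. Since $\|u-q\|\leqslant\operatorname{dist}(u,S)$, we have $q=P_Su$. $\square$

Next comes the one-step inequality. We test the new iterate against a zero of $T$ and against one point of the curve $v_\lambda$. The two tests are weighted so that the troublesome inner product in (1.4) cancels.

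**LEMMA 3.2.** *Let $p\in S$, $x\in H$, $t\in(0,1)$ and $c>0$. Put $z=J_c((1-t)x+tu)$ and $v=J_{c/\sqrt t}\,u$. Then*

$$\|z-p\|^2\leqslant(1-t)\|x-p\|^2+2t\|u-p\|\,\|v-p\|.$$

*Proof.* After translating the origin, we may assume that $p=0$. Put $s=\sqrt t$ and $d=(1-t)x-z$. By (2.1), $d+tu\in cTz$ and $s(u-v)\in cTv$. Also $0\in cT0$. Monotonicity gives

$$\langle d+tu,\,z\rangle\geqslant0,\qquad\langle d+tu-s(u-v),\,z-v\rangle\geqslant0.$$

Add these inequalities with weights $1-s$ and $s$. Since $s^2=t$, the terms in $\langle u,z\rangle$ cancel, leaving

$$0\leqslant\langle d,z\rangle-s\langle d,v\rangle+t\langle v,z-v\rangle+t(1-s)\langle u,v\rangle. \tag{3.3}$$

For the first three terms, we have

$$\begin{aligned}2\langle d,z\rangle&=(1-t)^2\|x\|^2-\|z\|^2-\|d\|^2,\\ -2s\langle d,v\rangle&\leqslant\|d\|^2+t\|v\|^2,\\ 2t\langle v,z-v\rangle&\leqslant t\|z\|^2-t\|v\|^2.\end{aligned}$$

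Substituting into (3.3) yields

$$(1-t)\|z\|^2\leqslant(1-t)^2\|x\|^2+2t(1-s)\langle u,v\rangle.$$

Divide by $1-t$, and use $0<1-s\leqslant1-t$ and the Cauchy–Schwarz inequality. $\square$

We can now prove the main theorem.

**THEOREM 3.3.** *Let $t_k\in(0,1)$ and $c_k>0$, and suppose that*

(i) $\sum_{k=0}^\infty t_k=\infty$;

(ii) $t_k/c_k^2\to0$;

(iii) *either $\sum_{k=0}^\infty\|e^k\|<\infty$ or $\|e^k\|/t_k\to0$.*

*Then, for every $x^0\in H$, the sequence defined by (1.2) converges strongly to $P_Su$. In particular, this holds under Xu's conditions (1.3).*

*Proof.* Put $p=P_Su$, and let $\{y^k\}$ be generated by (1.2) from $y^0=x^0$ with all errors equal to zero. Lemma 3.2 gives

$$\|y^{k+1}-p\|^2\leqslant(1-t_k)\|y^k-p\|^2+t_kb_k,\qquad b_k:=2\|u-p\|\,\|v_{c_k/\sqrt{t_k}}-p\|.$$

By (ii) and Theorem 3.1, $b_k\to0$. So $y^k\to p$ by Lemma 2.1. As $J_{c_k}$ is nonexpansive,

$$\|x^{k+1}-y^{k+1}\|\leqslant(1-t_k)\|x^k-y^k\|+\|e^k\|,$$

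and Lemma 2.1 with (iii) gives $x^k-y^k\to0$. Thus $x^k\to p$.

Finally, (1.3) contains (i) and (iii), and it implies (ii) because $t_k/c_k^2\leqslant t_k/\underline c^{\,2}\to0$. $\square$

This completes the proof of Xu's main theorem. We turn to the corrected form of [17, Theorem 3.2]. The argument is Xu's, with (3.1) replacing his computation by the resolvent identity.

**THEOREM 3.4.** *Let $t_k\in(0,1)$ and $c_k>0$. Put $\lambda_k=c_k/t_k$ and $\rho_k=|\lambda_{k+1}/\lambda_k-1|$. Suppose that $\sum t_k=\infty$, that $\sum\|e^k\|<\infty$, and that either $\rho_k/t_k\to0$ or $\sum\rho_k<\infty$. Then the sequence defined by (1.2) satisfies*

$$\|x^k-v_{\lambda_k}\|\to0.$$

*Consequently, $x^k\to P_Su$ if and only if $v_{\lambda_k}\to P_Su$, and this is the case whenever $t_k/c_k\to0$.*

*Proof.* Write $w^k=v_{\lambda_k}$. By (2.1), $w^k=J_{c_k}((1-t_k)w^k+t_ku)$. By (3.1) and (3.2), $\|w^{k+1}-w^k\|\leqslant\rho_k\operatorname{dist}(u,S)$. Hence

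$$\|x^{k+1}-w^{k+1}\|\leqslant(1-t_k)\|x^k-w^k\|+\|e^k\|+\rho_k\operatorname{dist}(u,S).$$

Now apply Lemma 2.1 and Theorem 3.1. $\square$

*Remark 3.5.* Theorem 3.2 of [17] asserts that $x^k\to P_Su$ under the assumptions in the first part of Theorem 3.4, together with $t_k\to0$ and $t_{k+1}\leqslant c_{k+1}/c_k$. To see that this fails, take

$$H=\mathbb R,\quad T=I,\quad u=1,\quad x^0=\tfrac12,\quad e^k=0,\quad c_k=t_k=\frac1{k+2}.$$

All those assumptions hold, with $\rho_k=0$. Yet $x^k=\frac12$ for every $k$, while $P_Su=0$. The gap is the claim in [17, Theorem 3.1] that $J_{c/t}u\to P_Su$ as $t\to0$ uniformly in $c>0$. Theorem 3.4 identifies exactly when the asserted conclusion is true.

*Remark 3.6.* Condition (ii) of Theorem 3.3 cannot be relaxed to $t_k=O(c_k^2)$, even if $t_k\to0$ and $e^k=0$. We use resonance with a rotation, as in the continuous-time counterexample of Cominetti, Peypouquet and Sorin [5].

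Regard $H=\mathbb C$ as a real Hilbert space, and take $Tz=iz$ and $u=1$, so that $S=\{0\}$. Put

$$\theta_k=(k+1)^{-1/2},\quad\phi_k=\sum_{j<k}\theta_j,\quad c_k=\tan\theta_k,\quad t_k=\tfrac14\theta_k^2(2+\cos\phi_k).$$

Then $t_k\in(0,1)$, $t_k\to0$, $\sum t_k=\infty$ and $t_k\leqslant c_k^2$. The resolvent $J_{c_k}$ is multiplication by $\exp(-i\theta_k)\cos\theta_k$. So $a_k:=\operatorname{Re}(\exp(i\phi_k)x^k)$ satisfies

$$a_{k+1}=\cos\theta_k\,\big((1-t_k)a_k+t_k\cos\phi_k\big).$$

If $x^k\to0$, then $a_k\to0$, and it follows that

$$a_{k+1}-a_k=t_k\cos\phi_k+o(\theta_k^2)=\tfrac18\theta_k^2\big(1+4\cos\phi_k+\cos2\phi_k+o(1)\big).$$

For $m=1,2$, the series $\sum\theta_k^2\cos m\phi_k$ converges, because $\sum\theta_k^3<\infty$ and

$$m\theta_k^2\cos m\phi_k=\theta_{k+1}\sin m\phi_{k+1}-\theta_k\sin m\phi_k+O(\theta_k^3).$$

Since $\sum\theta_k^2=\infty$, we obtain $a_k\to+\infty$, a contradiction.

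*Remark 3.7.* We close by comparing the proof of Theorem 3.3 with earlier ones. Xu's proof bounds the iterates, derives $\|x^{k+1}-x^k\|\to0$ from the resolvent identity and the variation conditions, passes to a fixed resolvent, and applies demiclosedness at a weak cluster point. The later proofs avoid the variation conditions by selecting indices instead. That selection can be packaged as a lemma on real sequences, as in Saejung and Yotkaew [13], but the residual and limit arguments along the selected indices remain.

Here all of these steps are replaced by Theorem 3.1 and Lemma 3.2, both proved above directly from (1.1). The resulting estimate holds at every index, and it bounds the error of the exact algorithm explicitly in terms of the initial error and the curve $v_\lambda$.

Several of the ideas have precedents. Comparison with a regularization curve goes back to Halpern [8] and underlies Theorem 3.4. It also replaces weak cluster points in [1] and [14], which are the closest arguments known to us. There, however, the comparison is made in the limit, after a case distinction has produced vanishing residuals. Weak compactness is likewise bypassed in Dinis and Pinto's quantitative analysis [6] of [16]. Averaging monotonicity inequalities is the mechanism of the transportation formula of Burachik, Sagastizábal and Svaiter [4]. Our contribution is the choice of the test point $J_{c/\sqrt t}\,u$ with weight $\sqrt t$, which lets the comparison be completed within a single step.
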